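# A Short Proof of the Impossibility of User-Level Timing Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi and Ratliff proved that a program whose output and runtime are jointly user-level differentially private cannot accurately answer any query of unbounded range when users may contribute arbitrarily many records. We give a shorter proof. It applies the privacy inequality once and takes a limit, and it has no error parameters to balance. It also raises the failure-probability threshold from $1-\delta(e^\varepsilon+1)$ to $1-\delta$, which is optimal.

We then reprove their three accompanying positive theorems from one elementary lemma about uniform noise. These proofs need no private length-estimation routine, timing stability, or composition theorem. The resulting programs preserve both $\varepsilon$ and the output distribution exactly. All proofs are self-contained.

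## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the answer to a query discloses about an individual. In its *user-level* form, the protected unit is the collection of all records belonging to one person. An analyst who waits for an answer also learns how long it took to compute, and this can disclose what the answer conceals [HPN11]. The following definition covers both channels.

**Definition 1.1** (Joint Output/Timing Privacy [BDDNT23, RV24])**.** The *observation* of a run of a program $P$ is the pair (output, runtime). Let $p_x$ be its distribution on input $x$. The program is $(\varepsilon,\delta)$-*JOT-DP* on a class $\mathcal H$ of datasets if

$$p_x(S)\le e^\varepsilon p_{x'}(S)+\delta$$

for all adjacent $x,x'\in\mathcal H$, all execution environments compatible with them, and all sets $S$ of observations.

Ben Dov, David, Naor, and Tzalik [BDDNT23] and Ratliff and Vadhan [RV24, RV25] developed this notion, mainly for datasets that differ in one record. Ghazi and Ratliff [GR26] determined when it is achievable at the user level. We take their general impossibility result [GR26, Theorem 4.1] as the main theorem, and we know of no proof of it other than theirs. To cover their whole characterization, we also treat their three positive results.

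### 1.1 Motivating Examples

**Counting users without a contribution bound.** Scatter a dataset $x$ among a huge number of identical records from one new user. The result is adjacent to $x$. A short run on it will almost certainly see only the new user, so its behavior reveals nothing about how many users $x$ has. As the number of added records grows, all datasets in effect acquire *the same neighbor*. Our proof constructs this common neighbor as a limit measure.

**Counting users with a contribution bound.** If each user has at most $B$ records, adjacent inputs differ in length by at most $B$. Add a uniform integer from $\{0,\dots,L-1\}$ to the length. The sum is always a valid upper bound on the length, and one user changes its distribution by at most $B/L$ in total variation. It can therefore be used to set a deadline for a DP counting program.

### 1.2 Contributions

| Setting | Statement in [GR26] | Statement proved here |
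|---|---|---|
| Unbounded contributions | Theorem 4.1: failure probability above any $\beta<1-\delta(e^\varepsilon+1)$ | Theorem 4.1: any $\beta<1-\delta$ |
| Bounded contributions | Theorem 3.1: $\varepsilon'>\varepsilon$, approximate output, runtime bound with high probability | Theorem 3.1: same $\varepsilon$, exact output, worst-case runtime bound |
| Balanced datasets | Theorem 4.8: $\varepsilon'>\varepsilon$, approximate output | Theorem 4.3: same $\varepsilon$, exact output |
| Sorted by user | Theorem 5.2: $\varepsilon'>\varepsilon$, approximate output, runtime bound with high probability | Theorem 5.1: same $\varepsilon$, exact output, worst-case runtime bound |

*Table 1: Each statement on the right implies the one beside it. All positive results allow any $\delta'>\delta$.*

**Theorem 1.2** (Informal Restatement of Theorem 4.1)**.** If a program is $(\varepsilon,\delta)$-JOT-DP on all datasets and $\beta<1-\delta$, then one finite set contains its output with probability greater than $\beta$ on every input. It therefore cannot track a query of unbounded range.

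The proof in [GR26] passes through four datasets: the empty dataset, a single heavy user, that user with $x$ hidden among its records, and $x$. It takes a runtime quantile on the empty dataset, as does the earlier record-level lower bound of [RV25] in a similar form. It then conditions on halting by that time, fixes a hiding place by averaging, and balances three error parameters across two applications of privacy.

We keep two ideas from that proof: hiding $x$ at random positions among a heavy user's records, and the closing triangle inequality. Everything else is replaced by the choice of a convergent subsequence. The empty dataset plays no role, so privacy is used once. This is also why $\delta$ is lost only once.

**Theorem 1.3** (Informal Restatement of Theorems 3.1, 4.3, and 5.1)**.** In each of the three restricted settings, padding to a size statistic plus uniform noise gives JOT-DP without changing $\varepsilon$ or the output distribution.

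Computing under a private size bound is the strategy of [RV25, GR26]. The $(0,\delta)$ guarantee of uniform noise is known [GV16]. Case, Honaker, and Movahedi [CHM21] study nonnegative noise, including uniform noise, for padding against side channels; see also [BCGK26]. Our observation is that this tool alone yields all three theorems. Its cost in constants is discussed in Section 6.

Section 2 fixes the model. Sections 3, 4, and 5 treat bounded contributions, unbounded contributions, and preprocessed datasets. The proof of the main theorem needs only the definitions in Sections 2.1 and 2.2.

## 2 Preliminaries

### 2.1 Computational Model

We use the RAM model of [RV24, GR26]. Cells and registers hold natural numbers, and runtime counts instructions. Each instruction accesses a bounded number of cells. The instruction $\mathtt{RAND}(k)$ returns a uniform element of $\{0,\dots,k\}$, and the register `input_len` holds the input length. Programs halt with probability one and output a finite string of cells. Hence the set $\Omega$ of observations is countable.

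An *execution environment* is the initial content of memory and registers, and it must be compatible with the input. We omit it from the notation. Every statement about an input holds in every compatible environment.

### 2.2 Datasets and Adjacency

A dataset $x\in\mathcal X$ is a finite sequence of records $(u,a)$, where $u$ is a user identifier and $a$ is a value. Each record occupies a fixed number of cells, and $|x|$ is the number of records. As in [GR26], the supply of users is unlimited, and we identify them with natural numbers.

Two datasets are *adjacent* if they are equal or if deleting all records of one user from one of them gives the other. We write $\mathcal X_k$ for the datasets with at most $k$ records per user. This class is called $\mathsf{Good}_k$ in [GR26, Theorem 4.1].

### 2.3 Timing Privacy by Padding

This subsection is used only for the positive results. A program is $(\varepsilon,\delta)$-*DP* if Definition 1.1 holds for events that depend on the output alone. As in [GR26], the programs we compile have output distributions that do not depend on the environment. A *known runtime bound* is a nondecreasing function $T$ such that the program always halts within $T(n)$ steps on inputs of length at most $n$. So that one can pad to it, we take $T(n)$ to be deterministically computable from $n$ in time $O(1+n+T(n))$.

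To *pad* a computation to $\tau$, count its instructions in a fresh register, using no-ops to give every counted instruction the same cost. When it ends, idle at the same rate until the count reaches $\tau$. Below, $\tau$ is always at least the instruction count. It is computed from a single value $v$, off the clock and in scratch memory, before the program being compiled starts. The padded runtime is then a function of $v$ alone.

**Lemma 2.1.** Let $s:\mathcal H\to\mathbb N$ change by at most $\Delta$ between adjacent datasets, and let $L\ge1$ be an integer. Suppose a program draws $v=s(x)+\mathtt{RAND}(L-1)$ on input $x$, and let $p_x^v$ be the distribution of its observation given $v$. Suppose that

$$p_x^v(S)\le e^\varepsilon p_{x'}^v(S)+\delta \tag{1}$$

for all adjacent $x,x'\in\mathcal H$, all $S$, and all $v$ that can be drawn on both inputs. Then the program is $(\varepsilon,\delta+\Delta/L)$-JOT-DP on $\mathcal H$.

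*Proof.* Of the $L$ equally likely values of $v$ on $x$, at most $\Delta$ cannot be drawn on $x'$. Summing (1) over the others gives

$$p_x(S)\le\frac{\Delta}{L}+\frac1L\sum_{v\text{ common}}\big(e^\varepsilon p_{x'}^v(S)+\delta\big)\le e^\varepsilon p_{x'}(S)+\delta+\frac{\Delta}{L}.\qquad\square$$

## 3 Bounded User-Contributions Setting

Under a contribution bound, the input length itself can serve as $s$.

**Theorem 3.1.** Let $P$ be $(\varepsilon,\delta)$-DP on $\mathcal X_B$ with known runtime bound $T$, and let $\delta'>\delta$. There is a program $\widehat P$ that is $(\varepsilon,\delta')$-JOT-DP on $\mathcal X_B$ and has the same output distribution as $P$ on every $x\in\mathcal X_B$. For some constant $c$, it always runs in time $O(n+T(cn))$ on such inputs of length $n\ge1$.

*Proof.* Choose an integer $L\ge1$ with $B/L\le\delta'-\delta$. The program $\widehat P$ draws $v=|x|+\mathtt{RAND}(L-1)$ and runs $P$ on $x$, padded to $T(v)$. Since $v\ge|x|$, the run of $P$ always finishes, so the output distribution is unchanged.

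Given $v$, the runtime is a fixed number $g(v)$. Thus (1) is the DP guarantee of $P$ for the event $\{y:(y,g(v))\in S\}$, and Lemma 2.1 applies with $\Delta=B$. Finally, $v\le n+L-1\le Ln$, which gives the runtime bound with $c=L$. $\square$

## 4 The Unbounded Contributions Setting

We now prove the main theorem.

**Theorem 4.1** (General Impossibility)**.** Let $(\mathcal Z,d)$ be a countable metric space, let $q:\mathcal X\to\mathcal Z$ be a query, and let $k\in\mathbb N$. Let $P$ be a RAM program with outputs in $\mathcal Z$ that is $(\varepsilon,\delta)$-JOT-DP on all of $\mathcal X$, and write $Y_x$ for its output on $x$.

For every $0<\beta<1-\delta$ there is a finite set $B\subseteq\mathcal Z$ such that, for all $\rho\ge0$ and all $x,x'\in\mathcal X_k$ with $d(q(x),q(x'))>\operatorname{diam}(B)+2\rho$,

$$\max\big\{\Pr[d(Y_x,q(x))>\rho],\ \Pr[d(Y_{x'},q(x'))>\rho]\big\}>\beta.$$

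In particular, if $q$ has unbounded diameter on $\mathcal X_k$, then for every $\rho\ge0$ some $x\in\mathcal X_k$ has $\Pr[d(Y_x,q(x))>\rho]>\beta$.

*Proof.* Let $z_n$ consist of $n$ identical records of user $n$, stored at the start of an otherwise zero memory. Since $\Omega$ is countable, the diagonal argument gives a subsequence along which $p_{z_n}(\omega)$ converges for every $\omega\in\Omega$. The limits $\mu(\omega)$ define a measure of total mass at most $1$. We claim that

$$p_x(S)\le e^\varepsilon\mu(S)+\delta\qquad\text{for all }x\in\mathcal X\text{ and }S\subseteq\Omega. \tag{2}$$

By countable additivity, it suffices to treat finite $S$. Whether a run lands in $S$ can then be tested by inspecting at most $t$ input records, where $t$ depends only on $S$. Indeed, simulate the run up to the largest runtime in $S$, and read its output only if it has halted with an output no longer than those in $S$.

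Let $n$ exceed $|x|$ and every identifier in $x$. Form $x_n$ by writing the records of $x$, in order, over a uniformly random set of $|x|$ positions of $z_n$. Deleting user $n$ from $x_n$ gives $x$, so these two datasets are adjacent.

Run the test on $z_n$ and on $x_n$ with the same coins. The positions inspected on $z_n$ are independent of the overwritten set, so they meet it with probability at most $t|x|/n$. When they miss it, the two tests agree. Averaging the privacy inequality over $x_n$ therefore gives

$$p_x(S)\le e^\varepsilon\,\mathbb E\big[p_{x_n}(S)\big]+\delta\le e^\varepsilon\Big(p_{z_n}(S)+\frac{t|x|}{n}\Big)+\delta.$$

Letting $n\to\infty$ along the subsequence proves (2).

Since $\mu$ has finite mass, some finite $F\subseteq\Omega$ satisfies $e^\varepsilon\mu(\Omega\setminus F)+\delta<1-\beta$. Let $B$ be the set of outputs occurring in $F$. Applying (2) to $\Omega\setminus F$ gives $\Pr[Y_x\in B]>\beta$ for every $x$.

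If $d(q(x),q(x'))>\operatorname{diam}(B)+2\rho$, then by the triangle inequality one of $q(x),q(x')$ is farther than $\rho$ from every point of $B$. On that input, the error exceeds $\rho$ with probability greater than $\beta$. If $q$ has unbounded diameter on $\mathcal X_k$, such a pair exists for every $\rho$. $\square$

**Remark 4.2** (The threshold is optimal)**.** For rational $\delta$, consider the program that counts the users exactly with probability $\delta$, and otherwise outputs $0$ after a fixed number of steps. It is $(0,\delta)$-JOT-DP and errs with probability at most $1-\delta$ on every input. The user count is unbounded on $\mathcal X_1$, so Theorem 4.1 fails at $\beta=1-\delta$.

### 4.1 Privacy for $\gamma$-Balanced Datasets

The preceding proof needs a user who owns nearly all the records. For $\gamma\in(0,1)$, let $\mathcal X^{\rm bal}_\gamma$ consist of the datasets $x$ in which no user owns more than $\gamma|x|$ records.

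A JOT-DP program $P$ for the *upper-bounded setting* receives a public bound $U$, and the resulting program $P_U$ is JOT-DP on datasets of length at most $U$. As in [GR26, Theorem 4.8], the output distribution of $P$ on $x$ means the common output distribution of the programs $P_U$ with $U\ge|x|$.

**Theorem 4.3.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP in the upper-bounded setting, let $\gamma\in(0,1)$, and let $\delta'>\delta$. There is a program $\widehat P$, which receives no size bound, that is $(\varepsilon,\delta')$-JOT-DP on $\mathcal X^{\rm bal}_\gamma$ and has the same output distribution as $P$ on that class.

*Proof.* Fix integers $b\ge1/(1-\gamma)$ and $L\ge1/(\delta'-\delta)$. Let $s(x)$ be the least $j\ge0$ with $b^j\ge|x|$. If deleting one user from a balanced $x'$ gives $x$, then $|x|\ge(1-\gamma)|x'|$. Hence $|x|\le|x'|\le b|x|$, and $s$ changes by at most $1$.

The program computes $s(x)$ from `input_len`, draws $v=s(x)+\mathtt{RAND}(L-1)$, and computes $U=b^v\ge|x|$. By repeated multiplication, this takes at most $C(v+1)$ instructions for a constant $C$. The program pads this phase to $C(v+1)$ and then runs $P_U$ on $x$, so its output distribution is that of $P$.

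Given $v$, the observation is that of $P_U$ with the runtime shifted by a fixed amount. If $v$ can be drawn on two adjacent inputs, both have length at most $U$, so (1) follows from the privacy of $P_U$. Apply Lemma 2.1 with $\Delta=1$. $\square$

## 5 Preprocessed Datasets

Let $\mathcal X_N^{\rm sort}$ consist of the datasets in $\mathcal X_N$ that are sorted by user. Let $\mathtt{TruncUser}_B(x)$ keep the first $B$ records of each user. We compute it with the binary-search scan of [GR26] and cover the scan and the DP computation with a single deadline.

**Theorem 5.1.** Fix $1\le B\le N$. Let $P$ be $(\varepsilon,\delta)$-DP on $\mathcal X_B$ with known runtime bound $T$, and let $\delta'>\delta$. There is a program $\widehat P$ that is $(\varepsilon,\delta')$-JOT-DP on $\mathcal X_N^{\rm sort}$ and whose output on each $x$ in that class is distributed as that of $P$ on $\mathtt{TruncUser}_B(x)$. For some constant $c$, on inputs with $m\ge1$ users it always runs in time

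$$O\big(m(B+\log N)+T(cm)\big),$$

which is $O(m+T(cm))$ for fixed $B$ and $N$.

*Proof.* Fix an integer $L\ge1/(\delta'-\delta)$. From the start of a user's block, binary search over at most $N$ further positions locates its end. The program visits the blocks in this way, counts them, and copies up to $B$ initial records of each to a new buffer. This produces $m$ and $\bar x=\mathtt{TruncUser}_B(x)$. It then draws $v=m+\mathtt{RAND}(L-1)$. All this takes at most $C(m+1)(B+\log N)$ instructions for a constant $C$, with logarithms rounded up.

Next it runs $P$ on $\bar x$, and pads the entire computation to

$$C(v+1)(B+\log N)+T(Bv).$$

This target suffices because $m\le v$ and $|\bar x|\le Bv$.

Given $v$, the runtime is fixed. Truncation maps adjacent datasets to adjacent datasets in $\mathcal X_B$, so (1) follows from the DP guarantee of $P$. Apply Lemma 2.1 to the user count, with $\Delta=1$. Since $v\le Lm$ for $m\ge1$, the runtime bound holds with $c=BL$. $\square$

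## 6 Discussion

Inequality (2) isolates the obstruction to user-level timing privacy: up to $\delta$, a single finite measure dominates the program's behavior on all inputs. It constrains runtime as well as output. The set $F$ in the proof contains finitely many runtimes, so with probability greater than $\beta$ the program halts within a time that does not depend on its input.

The shorter proofs have two costs, neither of which affects the theorem statements of [GR26]. First, our set $B$ comes from a limit, whereas theirs can be read off from the program's behavior on the empty dataset. Second, uniform noise needs a range of order $1/(\delta'-\delta)$. This adds about $B/(\delta'-\delta)$ to the padded input size in Theorems 3.1 and 5.1. It can multiply the size bound by $b^L$ in Theorem 4.3, where neither version asserts a runtime bound. When $\delta'-\delta$ is very small, an implementation should use noise with exponential tails, as in [CHM21, GR26].
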